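\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathcal{R}_{\sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Evaluating Spectral Risk Measures:\\
Optimal Rates for Bounded Losses,\\
and a Randomized Infimum-Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infimum representations reduce a spectral risk measure to expectations, but a computation can use only finitely many of them. This article determines the order of the smallest error which $n$ exact expectations allow, for losses with values in $[0,1]$ and a bounded spectrum whose derivative does not vanish almost everywhere. If the expectations are selected in advance, the order is $n^{-3/2}$ for deterministic and $n^{-2}$ for randomized schemes. If they are selected adaptively, the orders are $n^{-2}$ and $n^{-5/2}$. The last two lower bounds persist when the scheme may minimize arbitrary convex expected losses exactly, at cost $d+1$ for $d$ variables. A single random infimum representation, convex in its $n$ auxiliary variables, attains the order $n^{-5/2}$. If its value has to be convex in the loss as well, then $n^{-2}$ cannot be improved.
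\end{abstract}

\section{Introduction}

The Average Value-at-Risk is the minimum of an expectation over one real variable \cite{RU}. Spectral risk measures \cite{Ace} are its mixtures, and they are minima over one variable for each level \cite{AS}. Pichler \cite{Pic} proves the formula
\begin{equation}\label{eq:inf}
\R(Y)=\inf_f\ \E f(Y)+\int_0^1f^*(\sigma(u))\dd u
\end{equation}
and proposes it as a basis for efficient evaluation algorithms. The unknown is now a function. To obtain a finite problem he replaces the spectrum $\sigma$ by a function with $n$ steps, without estimating the error. B\"auerle and Glauner \cite{BG} restrict \eqref{eq:inf} to piecewise linear functions with $n$ knots and prove an error of order $1/n$. The order $n^{-2}$ is available from the trapezoidal rule under smoothness assumptions (cf.\ \cite{PPB}). It is also available from well placed steps, by polygonal approximation of convex functions (cf.\ \cite{Rot}).

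We ask how far any method built on expectations can go. The loss takes values in $[0,1]$, the spectrum is bounded and not constant, and a scheme may obtain $n$ numbers $\E f(Y)$ exactly, for functions $f$ of its choice. The smallest worst case error then has the following order.
\begin{center}
\begin{tabular}{l|cc}
 & deterministic & randomized\\ \hline
non-adaptive & $n^{-3/2}$ & $n^{-2}$\\
adaptive, provided that $\int_0^1\sqrt{\sigma'}>0$ & $n^{-2}$ & $n^{-5/2}$
\end{tabular}
\end{center}
The first row includes the Average Value-at-Risk, whereas its adaptive error decays exponentially. In this model, its advantage over a smooth spectrum thus appears only with adaptivity.

The main result is the lower bound $n^{-5/2}$, which we prove in a much stronger model. The scheme may set up any problem $\inf_\theta\E\,\ell(\theta,Y)$ with $\ell$ convex in $\theta\in\mathbb R^d$, and it receives the value and all minimizers at cost $d+1$. The bound therefore covers every finite dimensional convex substitute for \eqref{eq:inf}, and every adaptive and randomized combination of such substitutes.

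Conversely, we construct a single random formula of this kind which is unbiased and attains $n^{-5/2}$ for every law on $[0,1]$. Under the condition in the table it beats all deterministic formulas. It also beats all random step spectra, because we show that convexity in $Y$ forces the error back to $n^{-2}$.

The four classes of schemes are standard in information-based complexity, see \cite{KNU} for linear problems. The exponents have predecessors there. Novak and Petras \cite{NP} find $n^{-2}$ and $n^{-5/2}$ for the quadrature of convex functions from function values, following \cite{Nov} on monotone functions. Our adaptive upper bounds use the same idea, together with the subdivision of \cite{BS}. Lower bounds for quadrature do not transfer to our model, in which any integral costs one query. The non-adaptive exponents correspond to widths of Sobolev classes \cite{Kas} and, up to logarithms, to their randomized counterparts \cite{Mat,Hei}. We derive these upper bounds from the sketches of \cite{CM,DeV}.

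Lower bounds on the dimension of a loss function are studied as elicitation complexity \cite{FK,RA,FFW}. The cited results concern exact recovery. For convex losses they rest on the fact that a minimizer stays optimal on an affine set of laws of small codimension, and our deterministic bound $n^{-2}$ is a quantitative form of that argument. Randomized schemes require more, namely control of the conditional distribution of a random law on these sets. This is the content of Lemma~\ref{lem:slice}. To our knowledge this lemma, the resulting lower bound and the two theorems of Section~\ref{sec:formula} are new.

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:non} and~\ref{sec:ada} establish the two rows of the table. The random formula follows in Section~\ref{sec:formula}, and Section~\ref{sec:opt} draws conclusions for optimization.

\section{Spectral Risk Measures and Evaluation Schemes}\label{sec:model}

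Throughout, $Y$ takes values in $[0,1]$ and $F$ is its distribution function. The probability space is atomless, so that all laws on $[0,1]$ occur. The spectrum $\sigma$ is a bounded, non-decreasing probability density on $[0,1]$, taken right-continuous, and continuous at $1$. We put
\[
G(u):=\int_0^u\sigma(t)\dd t,\qquad M:=\sigma(1)-\sigma(0),\qquad L:=\int_0^1\sqrt{\sigma'(u)}\dd u,
\]
where $\sigma'$ is the almost everywhere derivative, and we assume $M>0$. With $U(q):=\E(Y-q)_+$, the spectral risk measure $\R(Y)=\int_0^1F^{-1}(u)\sigma(u)\dd u$ has the well-known forms (cf.\ \cite{Pic})
\begin{align}
\R(Y)&=1-\int_0^1G(F(y))\dd y\label{eq:cdf}\\
&=\sigma(0)U(0)+\int_0^1\min_{0\le q\le1}\bigl((1-\alpha)q+U(q)\bigr)\dd\sigma(\alpha).\label{eq:mix}
\end{align}
We also write $\R(P)$ if $Y$ has law $P$. The Euclidean norm is denoted by $|\cdot|$.

\begin{defn}[Query]
A \emph{query of dimension} $d\ge0$ consists of a non-empty convex set $\Theta\subset\mathbb R^d$ and a function $\ell\colon\Theta\times[0,1]\to\mathbb R$. Every $\ell(\cdot,y)$ is convex, every $\ell(\theta,\cdot)$ is bounded and Borel, and the \emph{value}
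\[
B(Y):=\inf_{\theta\in\Theta}\E\,\ell(\theta,Y)
\]
is finite for all $Y$. The \emph{answer} to the query is $B(Y)$ together with the possibly empty set of minimizers. Its \emph{cost} is $d+1$. A query of dimension $0$ is an \emph{expectation}.
\end{defn}

\begin{defn}[Evaluation scheme]
A \emph{deterministic scheme of cost} $n$ poses queries of total cost at most $n$, each of which may depend on the previous answers. It returns a function $\hat{\mathcal R}$ of the answers. It is \emph{non-adaptive} if the queries do not depend on the answers. A \emph{randomized scheme} is a random deterministic scheme, and its \emph{error} is
\[
\sup_Y\ \mathbf E\,\bigl|\hat{\mathcal R}(Y)-\R(Y)\bigr|.
\]
\end{defn}

The symbols $\mathbf E$ and $\mathbf P$ always refer to the randomness of the scheme. The output of a randomized scheme is assumed measurable in this randomness. For laws on a fixed finite set it is assumed jointly measurable in the randomness and the vector of probabilities, the latter with the Borel sets.

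\begin{rem}
The smallest minimizer for $\ell(\theta,y)=(1-\alpha)\theta+(y-\theta)_+$, $0<\alpha<1$, is $F^{-1}(\alpha)$. Quantiles thus cost $2$, and so do samples of $Y$, by choosing $\alpha$ at random. The model includes quadrature of the quantile function, sample averages, and the step spectra of \cite{Pic}.
\end{rem}

For randomized lower bounds we use Bakhvalov's averaging principle. By Fubini's theorem it suffices to treat deterministic schemes with Borel output, on average over a random law with fixed finite support. The random law will be parametrized by the open cube $\K:=(-1,1)^N$, with the probability density
\[
\rho(x):=\prod_{i=1}^N\cos^2\frac{\pi x_i}{2}\quad(x\in\K),\qquad\rho(x):=0\quad(x\notin\K).
\]
Its gradient is Lipschitz on $\mathbb R^N$. On $\K$ let $W:=-\log\rho$. The Hessian of $W$ is diagonal with the positive entries $\frac{\pi^2}{2}\cos^{-2}\frac{\pi x_i}{2}$, and direct integration gives
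\begin{equation}\label{eq:fisher}
\int\Delta W\,\rho\dd x=\pi^2N,\qquad\int\langle v,\nabla W\rangle^2\rho\dd x=\pi^2|v|^2\quad(v\in\mathbb R^N).
\end{equation}

\section{Non-Adaptive Evaluation of Spectral Risk Measures}\label{sec:non}

We begin with schemes which summarize the law by a list of expectations chosen beforehand.

\begin{thm}[Non-Adaptive Rates]\label{thm:non}
Let $\sigma$ be bounded and not constant. Among non-adaptive schemes using $n$ expectations, the smallest error is of exact order $n^{-3/2}$ in the deterministic case and $n^{-2}$ in the randomized case. The constants depend only on $\sigma$.
\end{thm}

\begin{proof}[Proof of the upper bounds]
Let $N=2^K\ge2$. Let $\mathcal D_k$ consist of the intervals of the uniform grid with mesh $2^{-k}/N$, and let $U_k$ be the piecewise linear interpolant of $U$ on this grid. For $J\in\mathcal D_k$ let $h_J$ be the symmetric hat function of height $1$ on $J$, and put $z_J:=\E h_J(Y)$. Then $z_J\ge0$ and $\sum_{J\in\mathcal D_k}z_J\le1$. Comparing values at the midpoints gives
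\[
U_{k+1}=U_k-\frac{2^{-k}}{4N}\sum_{J\in\mathcal D_k}z_Jh_J.
\]
Moreover $|U_K-U|\le N^{-2}$, as $U$ is $1$-Lipschitz. We obtain $U_0$ from $N$ expectations and estimate the $z_J$ on each level $k<K$.

Given a map $\chi$ from $\mathcal D_k$ to a set of $m$ elements, $m$ expectations yield all the sums $\sum_{\chi(J')=\chi(J)}z_{J'}\ge z_J$. We use several maps and let $\hat z_J$ be the smallest of the corresponding sums. Put $m_k:=\lceil2^{-k/4}N\rceil\ge N^{3/4}$.

In the deterministic case choose a prime $p\in[\sqrt{m_k},2\sqrt{m_k}]$. Since $p^6\ge N^2\ge\#\mathcal D_k$, the intervals can be labelled by distinct polynomials of degree at most $5$ over $\mathbb F_p$. Use the $p$ evaluation maps, at cost $p^2\le4m_k$. Two labels agree under at most $5$ of these maps, so averaging over the maps gives $\hat z_J-z_J\le5/\sqrt{m_k}$.

In the randomized case use five independent, uniformly random maps into a set of $m_k$ elements. Markov's inequality gives $\mathbf P(\hat z_J-z_J>s/m_k)\le s^{-5}$, whence $\mathbf E(\hat z_J-z_J)^4\le5m_k^{-4}$.

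In both cases the total cost is $O(N)$. Define $\hat U$ like $U_K$, with $\hat z_J$ in place of $z_J$. For $I\in\mathcal D_0$,
\[
\sup_I|\hat U-U|\le N^{-2}+\sum_{k<K}\frac{2^{-k}}{4N}\max_{J\in\mathcal D_k,\,J\subset I}(\hat z_J-z_J).
\]
In the deterministic case the maximum is at most $5\cdot2^{k/8}N^{-1/2}$, and the right side is $O(N^{-3/2})$. In the randomized case the maximum of these $2^k$ terms has mean at most $(5\cdot2^k)^{1/4}/m_k\le2\cdot2^{k/2}/N$, and the right side has mean $O(N^{-2})$.

For each $\alpha$ let $q_\alpha$ be the first minimizer of $(1-\alpha)q+U(q)$ on the grid of mesh $1/N$. It is known exactly and is not random. By convexity, the minimum over $[0,1]$ is attained in one of the at most two intervals of $\mathcal D_0$ adjacent to $q_\alpha$. In \eqref{eq:mix} restrict $q$ to these intervals and replace $U$ by $\hat U$, noting that $\hat U(0)=U(0)$. Integration with respect to $\mathrm d\sigma$ gives the errors $O(MN^{-3/2})$ and $O(MN^{-2})$.
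\end{proof}

\begin{proof}[Proof of the lower bounds]
Choose $\beta\in(0,\frac12)$ with $\kappa:=\sigma(1-\beta)-\sigma(\beta)>0$. Put $\epsilon:=\kappa/(2M)\le\frac12$, $N:=\lceil2n/\epsilon^2\rceil$, $h:=1/(N+1)$ and $y_j:=jh$. For $v\in\mathbb R^N$, $1\le i\le N$ and a law $\mu$ on $[0,1]$ define
\[
Dv:=\sum_{j=1}^Nv_j(\delta_{y_{j-1}}-2\delta_{y_j}+\delta_{y_{j+1}}),\qquad P_{i,\mu}:=(1-\beta)\delta_{y_i}+\beta\mu.
\]
With $e_i$ the $i$th unit vector, we claim that
\begin{equation}\label{eq:gain}
\R(P_{i,\tilde\mu})-\R(P_{i,\mu})\ge\tfrac12\beta\kappa ht\qquad\text{if }\tilde\mu-\mu=t\,Dv,\ t>0,\ |v-e_i|\le\epsilon.
\end{equation}
Let $\tilde F$ and $F$ be the two distribution functions, and let $f(y):=\int_0^y\sigma(\tilde F(s))\dd s$. Up to a constant, $f$ is the minimizer of \eqref{eq:inf} found in \cite{Pic}. By \eqref{eq:cdf} and convexity of $G$, the left side of \eqref{eq:gain} is at least
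\[
\int_0^1\sigma(\tilde F)(F-\tilde F)\dd y=\beta t\sum_jv_jc_j,\qquad c_j:=f(y_{j-1})-2f(y_j)+f(y_{j+1}).
\]
Here $c_j\ge0$ and $\sum_jc_j\le Mh$. Further $c_i\ge\kappa h$, because $\tilde F\le\beta$ to the left of $y_i$ and $\tilde F\ge1-\beta$ to the right. Hence $\sum_jv_jc_j\ge\kappa h-\epsilon Mh=\kappa h/2$, as claimed.

Now fix the functions $f_1,\dots,f_n$ of a deterministic scheme. Let $\Pi$ be the orthogonal projection onto $\{v\colon\int f_k\dd(Dv)=0\text{ for all }k\}$. Then $\sum_i|e_i-\Pi e_i|^2\le n$. At least half of the indices are therefore \emph{good}, in the sense that $v:=\Pi e_i$ satisfies $|v-e_i|\le\epsilon$. Note that $0<|v|\le1$ for such an index.

For the deterministic bound take one good index. The measure $Dv\ne0$ has mass $0$ and total variation at most $4\sqrt N$. Its normalized positive and negative parts $\tilde\mu$ and $\mu$ thus satisfy $\tilde\mu-\mu=t\,Dv$ with $t\ge1/(2\sqrt N)$. The scheme cannot distinguish $P_{i,\tilde\mu}$ from $P_{i,\mu}$. By \eqref{eq:gain}, its error is at least $\beta\kappa h/(8\sqrt N)$.

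For the randomized bound draw $i$ uniformly and $x$ independently from $\rho$. Consider $P_{i,\mu_x}$, where
\[
\mu_x:=\frac1{N+2}\Bigl(\sum_{j=0}^{N+1}\delta_{y_j}+\tfrac14Dx\Bigr)
\]
is a law for $x\in\K$. If $i$ is good, then the parameters $x$ and $x+v/4$, when both are in $\K$, give the same answers. By \eqref{eq:gain} their risks differ by at least $g:=\beta\kappa h/(32(N+2))$. From \eqref{eq:fisher},
\[
\int|\rho(x+v/4)-\rho(x)|\dd x\le\tfrac14\int|\langle v,\nabla\rho\rangle|\dd x\le\frac\pi4<1,
\]
so that $\int\min\{\rho(x),\rho(x+v/4)\}\dd x\ge\frac12$. Pairing $x$ with $x+v/4$ shows that the mean error is at least $g/4$ for a good index, and at least $g/8$ overall.
\end{proof}

\section{Adaptive Evaluation of Spectral Risk Measures}\label{sec:ada}

The next theorem is the main result. Its upper bounds use expectations only, while its lower bounds allow queries of any dimension.

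\begin{thm}[Adaptive Rates]\label{thm:ada}
There are absolute constants $c,C>0$ such that the following holds for every bounded, non-constant spectrum.
\begin{enumerate}[label=(\roman*)]
\item Let $\Lambda>L$ and $n\ge n_0(\sigma,\Lambda)$. With $n$ expectations, a deterministic scheme achieves the error $C\Lambda^2n^{-2}$, and a randomized scheme achieves $C\Lambda^2n^{-5/2}$.
\item Let $L>0$ and $n\ge n_0(\sigma)$. Every deterministic scheme of cost $n$ has error at least $cL^2n^{-2}$.
\item Let $L>0$ and $n\ge n_0(\sigma)$. For every randomized scheme of cost $n$ there is a $Y$ with at most $4n+5$ values such that
\[
\mathbf P\bigl(|\hat{\mathcal R}(Y)-\R(Y)|\ge cL^2n^{-5/2}\bigr)\ge\frac1{2000}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
The theorem identifies the dependence on the spectrum. For $L>0$ and large $n$ the optimal errors are $L^2n^{-2}$ and $L^2n^{-5/2}$, up to absolute factors. The randomized error is $o(n^{-5/2})$ if and only if $\sigma'=0$ almost everywhere.
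\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:ada}(i)]
For an interval $I=[a,b)$ put $u_I:=P(Y<a)$, $\bar u_I:=P(Y<b)$ and
\[
w(I):=(\bar u_I-u_I)\bigl(\sigma(\bar u_I)-\sigma(u_I)\bigr).
\]
Start from $[0,1)$ and bisect every interval with $|I|\,w(I)>\epsilon$. The start and each bisection cost one expectation. Suppose that $K$ bisections are made. On each of the $K+1$ final intervals,
\[
G(F(y))=G(u_I)+\sigma(u_I)(F(y)-u_I)+r(y),\qquad0\le r(y)\le w(I).
\]
The integral over $[0,1]$ of the terms other than $r$ requires one further expectation, since $\int_IF\dd y=\E\,|I\cap[Y,1]|$.

Omitting $r$ in \eqref{eq:cdf} causes an error of at most $(K+1)\epsilon$. Alternatively, replace $\int_Ir$ by $|I|\,r(\xi_I)$, with independent uniform points $\xi_I\in I$. These estimates are unbiased and lie in $[0,\epsilon]$, so the root mean square error is at most $\sqrt{K+1}\,\epsilon$. The cost is at most $2K+3$ in both cases.

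It remains to bound $K$. There is a partition $0=t_0<\dots<t_m=1$ with
\[
\sum_j\sqrt{(t_j-t_{j-1})(\sigma(t_j)-\sigma(t_{j-1}))}\le\Lambda.
\]
Indeed, this sum is the integral of the square root of the piecewise constant difference quotient of $\sigma$. Along dyadic partitions these square roots tend to $\sqrt{\sigma'}$ almost everywhere and are bounded in $L^2(0,1)$, so the sums tend to $L$.

The ranges $[u_I,\bar u_I]$ of the dyadic intervals of length $2^{-k}$ do not overlap. At most $m$ of them contain some $t_j$ in their interior. The others satisfy $\sum_I\sqrt{w(I)}\le\Lambda$, by the Cauchy--Schwarz inequality in each cell of the partition. Hence at most $\min\{2^k,\Lambda(2^k\epsilon)^{-1/2}\}+m$ intervals of this length are bisected, and none if $2^k\epsilon\ge M$. Summation gives
\[
K\le6(\Lambda^2/\epsilon)^{1/3}+O(\log(1/\epsilon)),
\]
uniformly in $Y$. For $\epsilon:=\Lambda^2(13/n)^3$ and large $n$ we have $2K+3\le n$, and (i) follows.
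\end{proof}

The lower bounds need two lemmas. Let $S\subset[0,1]$ be finite, and let $Y_x$, $x\in\K$, have probabilities $p_y(x)>0$, $y\in S$, which are affine in $x$. A \emph{slice} is a non-empty intersection of $\K$ with an affine subspace. For a slice $A$ let $\rho_A$ be the probability measure whose density, with respect to Lebesgue measure on $A$, is proportional to $\rho$. Integration with respect to $\rho_A$ is written $\E_A$.

Conditioning on an expectation restricts $\rho$ to a slice. Conditioning on a minimizer is more delicate: the corresponding affine sets are not parallel, and a Jacobian factor can appear. The first lemma removes this factor at the expense of $d$ further dimensions.

\begin{lem}[Slicing]\label{lem:slice}
Consider a query of dimension $d$ and a slice $A$ of dimension $m>2d+1$. Let $\mathcal S$ be the set of slices $A'\subset A$ of dimension $m':=m-2d-1$ on which the answer for $Y_x$ is constant. Then
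\begin{enumerate}[label=(\alph*)]
\item every point of $A$ belongs to a member of $\mathcal S$, and
\item $\rho_A=\int\rho_{A'}\,\lambda(\mathrm dA')$ for a probability measure $\lambda$ on $\mathcal S$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $B(x)$ for the value at $Y_x$, and suppose that it is constant on a slice. For each $\theta$, the function $\sum_yp_y(x)\ell(\theta,y)-B(x)$ is then affine and non-negative on a relatively open convex set. It vanishes there either everywhere or nowhere. So the set of minimizers is constant too, and it suffices to consider values.

\emph{Polyhedral queries.} Assume first that $\Theta=\{\theta\colon\langle a_{*j},\theta\rangle+b_{*j}\le0\text{ for all }j\}$ is a polytope and that $\ell(\theta,y)=\max_j(\langle a_{yj},\theta\rangle+b_{yj})$ for $y\in S$, with finitely many $j$. By linear programming duality,
\[
B(x)=\max\Bigl\{\langle b,z\rangle\colon z\ge0,\quad\sum_jz_{yj}=p_y(x)\ \ (y\in S),\quad\sum_{y\in S\cup\{*\}}\sum_jz_{yj}a_{yj}=0\Bigr\}.
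\]
Let $z(x)$ be the lexicographically smallest optimal solution and $T(x)$ its support. As $z(x)$ is a vertex, $\#T(x)\le\#S+d$.

A feasible $z$ equals $z(x)$ if and only if no feasible direction $\zeta$ at $z$ makes $(-\langle b,\zeta\rangle,\zeta)$ lexicographically negative. The feasible directions are the solutions of the homogeneous equations which are non-negative off the support of $z$. This criterion therefore depends on the support alone, and not on $x$.

Fix a value $T$ of $T(\cdot)$ on $A$ and let $A_T:=\{x\in A\colon T(x)=T\}$, which is a semialgebraic set. Every $y\in S$ occurs in $T$, since $p_y>0$. Hence the set $S_0$ of those $y\in S$ which occur more than once has at most $d$ elements. For $y\in S\setminus S_0$ let $(y,j(y))$ be its only occurrence. Define the affine map
\[
\Phi(x):=\Bigl((p_y(x))_{y\in S_0},\ \sum_{y\in S\setminus S_0}p_y(x)\,a_{yj(y)},\ \sum_{y\in S\setminus S_0}p_y(x)\,b_{yj(y)}\Bigr),
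\]
which has at most $2d+1$ components.

Let $x\in A_T$ and $x'\in A$ satisfy $\Phi(x')=\Phi(x)$. In $z(x)$ replace the entries $z_{yj(y)}=p_y(x)$, $y\in S\setminus S_0$, by $p_y(x')$. The result is feasible for $x'$, and it has the same support and the same objective. By the criterion it equals $z(x')$. Thus $x'\in A_T$ and $B(x')=B(x)$.

Choose an $m'$-dimensional space $V$ of directions of $A$ along which $\Phi$ is constant. Then $A_T$ is a disjoint union of parallel slices $(x+V)\cap\K$, each belonging to $\mathcal S$. This gives (a). Fubini's theorem on each of the finitely many sets $A_T$ gives (b).

\emph{General queries.} Choose $\theta_1,\theta_2,\ldots\in\Theta$ whose loss vectors $(\ell(\theta_i,y))_{y\in S}$ are dense in the set of all loss vectors. On the convex hull of $\theta_1,\dots,\theta_k$ let $\ell_k(\cdot,y)$ be the lower convex envelope of the data $(\theta_i,\ell(\theta_i,y))$, $i\le k$. It is polyhedral. By convexity $\ell_k\ge\ell$, with equality at these points. Its value $B_k$ therefore satisfies
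\[
B(x)\le B_k(x)\le\min_{i\le k}\sum_yp_y(x)\ell(\theta_i,y).
\]
So $B_k\to B$ on $\K$. The convergence is locally uniform, since all these functions are finite and concave.

Topologize the $m'$-dimensional slices in $A$ by their affine hulls. We use three facts.
\begin{itemize}
\item The slices which meet a given compact subset of $A$ form a compact set.
\item If $A_k\to A'$ along a subsequence and $B_k$ is constant on $A_k$, then $B$ is constant on $A'$. This follows from locally uniform convergence, as $\K$ is open.
\item The map $A'\mapsto\rho_{A'}$ is weakly continuous, as $\rho$ is continuous, compactly supported and positive on $\K$.
\end{itemize}
The first two give (a). For (b) let $\lambda_k$ be the measure obtained for $B_k$. For compact $D\subset A$, the slices missing $D$ have $\lambda_k$-measure at most $\rho_A(A\setminus D)$. Hence $(\lambda_k)$ is tight. Let $\lambda$ be a weak limit point. The third fact gives $\rho_A=\int\rho_{A'}\lambda(\mathrm dA')$. Every point of the support of $\lambda$ is a limit of slices $A_k$ as in the second fact, so it belongs to $\mathcal S$.
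\end{proof}

The second lemma shows that a nearly quadratic function still fluctuates on a typical slice. Its proof uses the integration by parts behind the Cram\'er--Rao inequality. From now on $\eta:=1/320$.

\begin{lem}[Fluctuation on a Slice]\label{lem:fluct}
Let $Q(x)=\sum_{i=1}^N\gamma_i(x_i)$, where each $\gamma_i(s)-s^2/2$ is $\eta$-Lipschitz on $[-1,1]$. For every slice $A$ of dimension $m\ge N/2$ and every number $\hat Q$,
\begin{equation}\label{eq:fluct}
\rho_A\Bigl(|Q-\hat Q|\ge\frac{\sqrt N}{2880}\Bigr)\ge\frac1{960}\Bigl(1-\frac{\E_A\Delta W}{20N}\Bigr).
\end{equation}
\end{lem}

\begin{proof}
We may assume $\E_A\Delta W\le20N$. Let $\Pi$ be the orthogonal projection onto the directions of $A$, and put
\[
v(x):=x-\E_Ax,\qquad Z:=\langle v,\nabla W\rangle-m.
\]
The field $v$ is tangent to $A$, its divergence along $A$ is $m$, and $|v_i|\le2$.

The divergence of a compactly supported Lipschitz field on the affine hull of $A$ has integral zero. For the field $\Pi\nabla\rho$ this yields
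\[
\E_A|\Pi\nabla W|^2=\E_A\operatorname{tr}(\Pi\nabla^2W)\le20N.
\]
For the field $\varphi\rho v$ it yields
\begin{equation}\label{eq:parts}
\E_A\,\varphi Z=\E_A\,\partial_v\varphi,
\end{equation}
where $\partial_v$ is the derivative along $v$. This is valid for Lipschitz $\varphi$. It is also valid for $\varphi=Z$, since $Z\rho=-\langle v,\nabla\rho\rangle-m\rho$ is Lipschitz.

The choice $\varphi=1$ gives $m=\E_A\langle v,\Pi\nabla W\rangle$. By the Cauchy--Schwarz inequality, $\E_A|v|^2\ge m^2/(20N)\ge N/80$. The choice $\varphi=Z$ gives
\[
\E_AZ^2=m+\E_A\langle v,\nabla^2W\,v\rangle\le N+4\cdot20N=81N.
\]
Almost everywhere on $A$ we have $|\partial_vQ-\langle v,x\rangle|\le2\eta N$. Consequently
\[
|\partial_vQ|\le3N,\qquad\E_A\partial_vQ\ge\E_A|v|^2-2\eta N\ge\frac N{160}.
\]
Finally let $\varphi$ be $Q-\hat Q$, truncated to the interval $[-s,s]$. Then \eqref{eq:parts} gives
\[
9s\sqrt N\ge\E_A\varphi Z\ge\frac N{160}-3N\,\rho_A(|Q-\hat Q|\ge s).
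\]
For $s=\sqrt N/2880$ the left side is $N/320$, so the probability is at least $1/960$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ada}(ii) and (iii)]
Put $N:=4(n+1)$ and $\tau:=L^2/(16N^2)$. Take $u_i$, $r_i$ and $\gamma_i$ from Lemma~\ref{lem:intervals} in the Appendix. With a uniform random variable $V$ on $[0,1]$ define
\begin{equation}\label{eq:family}
X_u:=\mathbf 1_{\{V>u\}},\qquad Y_x:=\frac1N\sum_{i=1}^NX_{u_i+r_ix_i}.
\end{equation}
The distribution function of $Y_x$ equals $u_i+r_ix_i$ on $[\frac{i-1}N,\frac iN)$. So $Y_x$ has positive probabilities on $S=\{0,\frac1N,\dots,1\}$, which are affine in $x$. By \eqref{eq:cdf},
\begin{equation}\label{eq:RQ}
\R(Y_x)=a(x)-\frac\tau NQ(x),\qquad Q(x):=\sum_i\gamma_i(x_i),
\end{equation}
with $a$ affine. Since $x$ is an affine function of the probabilities, $a(x)$ is an expectation $\E f(Y_x)$. Add this query to the given scheme. We obtain a scheme of cost $n+1$ for the estimate $\hat Q:=\frac N\tau(a-\hat{\mathcal R})$, and $|\hat{\mathcal R}-\R|=\frac\tau N|\hat Q-Q|$.

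For (ii) apply Lemma~\ref{lem:slice}(a) at the point $0$ to one query after the other. Each query lowers the dimension by less than twice its cost. We arrive at a slice $A\ni0$ of dimension at least $N/2$ on which $\hat Q$ is constant. An extreme point $x$ of its closure has at least $N/2$ coordinates equal to $\pm1$. Since $\gamma_i\ge0=\gamma_i(0)$ and $\gamma_i(\pm1)\ge\frac12-\eta$,
\begin{equation}\label{eq:vertex}
Q(0)=0,\qquad Q(x)\ge N/5,\qquad Q(-x)\ge N/5.
\end{equation}
By continuity of $Q$, the error is at least $\tau/10$.

For (iii) we claim that \eqref{eq:fluct} remains true when $\hat Q$ is the output of a deterministic scheme of cost $k$, provided that it is Borel on $A$ and $\dim A\ge N/2+2k$. For a scheme without queries this is Lemma~\ref{lem:fluct}. Otherwise apply Lemma~\ref{lem:slice}(b) to the first query, of dimension $d$, say. On each $A'\in\mathcal S$ the first answer is fixed, so the scheme acts there as one of cost $k-d-1$. Further, $\dim A'\ge N/2+2(k-d-1)$. By induction, \eqref{eq:fluct} holds for $A'$. Both sides of \eqref{eq:fluct} are affine in the measure, and integration with respect to $\lambda$ proves the claim.

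Take $A=\K$ and $k=n+1$. By \eqref{eq:fisher} the right side of \eqref{eq:fluct} equals $(1-\pi^2/20)/960>1/2000$. With at least this $\rho$-probability,
\[
|\hat{\mathcal R}(Y_x)-\R(Y_x)|\ge\frac{\tau}{2880\sqrt N}=\frac{L^2}{46080\,N^{5/2}}.
\]
The averaging principle completes the proof.
\end{proof}

The Average Value-at-Risk lies at the opposite end. If $\sigma$ is a step function with $k$ jumps, then at most $k$ dyadic intervals of each length have $w(I)>0$. The deterministic scheme in the proof of (i) then reaches the accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ expectations.

\section{Randomized Infimum-Representation}\label{sec:formula}

The randomized scheme of Theorem~\ref{thm:ada}(i) adapts to the law of $Y$. In an optimization problem this law changes with the decision, and one would like a formula which is fixed beforehand. Such a formula exists, because the minimization can take over the role of adaptivity.

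\begin{thm}[Representation as a Random Infimum]\label{thm:formula}
Let $\sigma$ be bounded and not constant, and let $k\ge1$. There is a random query of dimension $4k-2$, with $\Theta$ a box and $\ell$ piecewise linear and non-decreasing in $y$, whose value $B(Y)=\min_\theta\E\,\ell(\theta,Y)$ has the following properties for all $Y$, $Y'$ with values in $[0,1]$.
\begin{enumerate}[label=(\roman*)]
\item $\mathbf EB(Y)=\R(Y)$ and $\mathbf E\,(B(Y)-\R(Y))^2\le M^2k^{-5}$.
\item $\mathbf P\bigl(|B(Y)-\R(Y)|>sMk^{-5/2}\bigr)\le2e^{-s^2/2}$ for $s>0$.
\item Every realization satisfies $|B(Y)-\R(Y)|\le Mk^{-2}$ and $|B(Y)-B(Y')|\le\sigma(1)\,\E|Y-Y'|$.
\end{enumerate}
\end{thm}

For $L>0$ the order $k^{-5/2}$ is optimal by Theorem~\ref{thm:ada}(iii). The theorem does not assert that $B$ is convex in $Y$, and this property cannot be added.

\begin{thm}[The Cost of Convexity]\label{thm:convex}
Let $\sigma$ be bounded with $L>0$, and let $d\ge d_0(\sigma)$. Let $B$ be the value of a random query of dimension $d$, and suppose that every realization of $Y\mapsto B(Y)$ is convex. Then, with an absolute constant $c>0$,
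\[
\sup_Y\ \mathbf E\,|B(Y)-\R(Y)|\ge cL^2d^{-2}.
\]
\end{thm}

\begin{rem}
The hypothesis holds whenever $\ell$ is jointly convex in $(\theta,y)$. In particular it holds for mixtures of $d$ Average Values-at-Risk with random levels and weights. The proof of Theorem~\ref{thm:formula} escapes this class by letting the levels decrease with the size of the loss. Its minimizers correspond to the Lambda quantiles of \cite{FMP}, whose description by expected losses is known (cf.\ \cite{BPR}).
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The graph of $(\sigma-\sigma(0))/M$, with its jumps filled in, is a monotone curve of $\ell^1$-length $2$. Cut it into $k$ arcs of equal length. This gives points $0=a_0\le\dots\le a_k=1$ and a decomposition $\mathrm d\sigma=\sum_i\nu_i$. The measure $\nu_i$ is carried by $[a_{i-1},a_i]$, and its mass $|\nu_i|$ satisfies $a_i-a_{i-1}+|\nu_i|/M=2/k$. Hence
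\begin{equation}\label{eq:cell}
|\nu_i|\,(a_i-a_{i-1})\le Mk^{-2}.
\end{equation}

Each $\nu_i$ is a mixture of measures on $[a_{i-1},a_i]$ with at most two atoms, all with the same mass and the same barycenter $b$ as $\nu_i$. This is the decomposition familiar from Skorokhod's embedding. Unless $\nu_i$ is a multiple of a point mass, one draws the atoms $s\le b<t$ with probability proportional to $(t-s)\nu_i(\mathrm ds)\nu_i(\mathrm dt)$. Let $\nu_{ij}$, $1\le i,j\le k$, be independent measures of this kind with $\mathbf E\nu_{ij}=\nu_i$. Put $I_j:=[\frac{j-1}k,\frac jk)$ and
\[
G_j(u):=\sigma(0)u+\sum_i\int(u-t)_+\,\nu_{ij}(\mathrm dt),\qquad B(Y):=1-\sum_j\int_{I_j}G_j(F(y))\dd y.
\]

\emph{The error.} The function $g_{ij}(u):=\int(u-t)_+(\nu_{ij}-\nu_i)(\mathrm dt)$ has mean zero. It vanishes outside $(a_{i-1},a_i)$, because masses and barycenters agree, and $|g_{ij}|\le Mk^{-2}$ by \eqref{eq:cell}. From \eqref{eq:cdf},
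\[
\R(Y)-B(Y)=\sum_{i,j}\int_{I_j}g_{ij}(F(y))\dd y.
\]
The terms are independent and centered. They are bounded by $\lambda_{ij}Mk^{-2}$, where $\lambda_{ij}$ is the length of $\{y\in I_j\colon a_{i-1}<F(y)<a_i\}$. We have $\sum\lambda_{ij}\le1$ and $\lambda_{ij}\le1/k$, so $\sum\lambda_{ij}^2\le1/k$. This gives (i) and the first part of (iii), and Hoeffding's inequality gives (ii). The second part of (iii) holds because each $G_j$ is $\sigma(1)$-Lipschitz and $\int|F_Y-F_{Y'}|\dd y\le\E|Y-Y'|$.

\emph{The representation.} There are $2k^2$ atoms, but all first atoms on an anti-diagonal $i+j=s$ can share one variable, and so can all second atoms. Write $\nu_{ij}=\sum_{l=1}^2w^l_{ij}\delta_{t^l_{ij}}$ with $t^l_{ij}\in[a_{i-1},a_i]$. Fix $s\in\{2,\dots,2k\}$ and $l\in\{1,2\}$. Define step functions $w$ and $t$ by setting, on $I_j$,
\[
(w,t):=\begin{cases}(0,1)&\text{if }s-j>k,\\ (w^l_{s-j,j},\,t^l_{s-j,j})&\text{if }1\le s-j\le k,\\ (0,0)&\text{if }s-j<1.\end{cases}
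\]
Then $t$ is non-increasing, and so is $t-F$. The contribution of these atoms to $B(Y)$ is therefore
\[
-\int_0^1w\,(F-t)_+\dd y=\min_{0\le q\le1}\int_q^1w\,(t-F)\dd y.
\]
Put $\phi(q):=\int_q^1w\dd y$. By Fubini's theorem, $\int_q^1wF\dd y=\E\min\{\phi(q),\phi(Y)\}$. Further, $\int_q^1wt\dd y=\psi(\phi(q))$ for a piecewise linear function $\psi$ on $[0,\phi(0)]$. The successive slopes of $\psi$ are values of $t$ read from right to left, so $\psi$ is convex. The contribution thus equals
\[
\min_{0\le\theta\le\phi(0)}\E\bigl[\psi(\theta)-\min\{\theta,\phi(Y)\}\bigr].
\]
The integrand is convex in $\theta$ and non-decreasing in $Y$. Sum over the $4k-2$ pairs $(s,l)$, with one variable for each, and add the remaining term $1-\sigma(0)\E(1-Y)$. This exhibits $B$ as the value of a query of the required form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Use the variables \eqref{eq:family} with $N=4(d+1)$ and $\tau=L^2/(16N^2)$. Fix a realization of $B$, and put $\mathcal E:=B-\R$ and $\mathcal E_i(s):=\mathcal E(X_{u_i+r_is})$ for $|s|\le1$.

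By Lemma~\ref{lem:slice}(a), $B(Y_x)$ is constant on a slice through $0$ of dimension at least $N/2$. Take $x$ in its closure as in \eqref{eq:vertex}. By \eqref{eq:RQ},
\[
\lim_{t\uparrow1}\tfrac12\bigl(\mathcal E(Y_{tx})+\mathcal E(Y_{-tx})\bigr)\ge\mathcal E(Y_0)+\frac\tau5.
\]
For every $x'\in\K$, \eqref{eq:cdf} shows that $\R(Y_{x'})$ is the average of the numbers $\R(X_{u_i+r_ix'_i})$. Convexity of $B$ thus gives $\mathcal E(Y_{x'})\le\frac1N\sum_i\mathcal E_i(x'_i)$. Therefore
\begin{equation}\label{eq:sup}
\frac\tau5\le|\mathcal E(Y_0)|+\frac1N\sum_i\sup_s\mathcal E_i(s).
\end{equation}

The location of the supremum depends on the realization, so we pass to the fixed grid $\Gamma$ of the nine multiples of $\frac14$ in $[-1,1]$. The map $u\mapsto B(X_u)$ is an infimum of affine functions. Hence $\mathcal E_i-\tau\gamma_i$ is concave. Every $s\in[-1,1]$ can be written as $s=s_1+\lambda(s_1-s_0)$, with neighbours $s_0,s_1\in\Gamma$ and $0\le\lambda\le1$. Concavity gives
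\[
\mathcal E_i(s)\le(1+\lambda)\mathcal E_i(s_1)-\lambda\mathcal E_i(s_0)+\tau\bigl[\gamma_i(s)-(1+\lambda)\gamma_i(s_1)+\lambda\gamma_i(s_0)\bigr].
\]
As $\gamma_i(s)-s^2/2$ is $\eta$-Lipschitz, the bracket is at most $\frac1{16}+\frac\eta2\le\frac1{10}$. Inserting this in \eqref{eq:sup} gives
\[
\frac\tau{10}\le|\mathcal E(Y_0)|+\frac2N\sum_i\sum_{s\in\Gamma}|\mathcal E_i(s)|.
\]
None of the laws on the right depends on the realization. Taking $\mathbf E$ shows that the error is at least $\tau/190$.
\end{proof}

The order in Theorem~\ref{thm:convex} is attained by a step spectrum. Replace each $\nu_i$ by a point mass of the same size at its barycenter. The resulting spectrum has at most $k$ jumps, and by \eqref{eq:cell} and \eqref{eq:cdf} its error is at most $Mk^{-2}$.

\section{Consequences for Stochastic Optimization}\label{sec:opt}

\subsection*{The Approximating Problem}

Consider the minimization of $\R(H(x,\xi))$ over decisions $x\in\mathbb X$, where $\xi$ collects the random data. Draw the query of Theorem~\ref{thm:formula} once, and pass to the problem
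\begin{equation}\label{eq:program}
\begin{array}{rl}
\text{minimize}&\E\,\ell\bigl(\theta,H(x,\xi)\bigr)\\
\text{subject to}&x\in\mathbb X,\ \theta\in\Theta.
\end{array}
\end{equation}
One draw serves all decisions simultaneously.

\begin{cor}
Let $\mathbb X$ lie in the unit ball of $\mathbb R^m$. Suppose that $0\le H\le1$ and $\E|H(x,\xi)-H(x',\xi)|\le|x-x'|$. For $0<\beta<1$, with probability at least $1-\beta$,
\[
\sup_{x\in\mathbb X}\bigl|B(H(x,\xi))-\R(H(x,\xi))\bigr|\le\varepsilon:=\frac{\sigma(1)}{k^{5/2}}\Bigl(2+\sqrt{2m\log(3k^{5/2})+2\log(2/\beta)}\Bigr).
\]
In this event every optimal decision of \eqref{eq:program} is $2\varepsilon$-optimal for the original problem.
\end{cor}

\begin{proof}
The set $\mathbb X$ contains a $k^{-5/2}$-net of at most $(3k^{5/2})^m$ points. Apply Theorem~\ref{thm:formula}(ii) at each of them, with $M\le\sigma(1)$. Both objectives are $\sigma(1)$-Lipschitz in $x$, which extends the bound to $\mathbb X$.
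\end{proof}

For fixed $m$ this improves on the order $k^{-2}$. Problem \eqref{eq:program} is convex in $\theta$, but in general not in $x$, even if $H$ is linear in $x$.

\subsection*{Two Assets}

Finding a good decision is already as hard as evaluation when a risky loss $Y$ is combined with a sure loss $b$.

\begin{cor}
Let $\sigma$ be bounded with $L>0$, let $n\ge n_0(\sigma)$ and $\varepsilon>0$. Suppose that for every $b\in[0,1]$ there is a randomized scheme of cost $n$ which, for every $Y$ and with probability at least $2/3$, returns a weight $x\in[0,1]$ minimizing $\R(xY+(1-x)b)$ up to $\varepsilon$. Then $\varepsilon\ge cL^2n^{-5/2}$, with an absolute constant $c>0$.
\end{cor}

\begin{proof}
The objective is $b+x(\R(Y)-b)$. An $\varepsilon$-optimal weight $x\ge\frac12$ implies $\R(Y)\le b+2\varepsilon$, and an $\varepsilon$-optimal weight $x<\frac12$ implies $\R(Y)\ge b-2\varepsilon$.

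Write $\varepsilon=L^2n^{-5/2}/\lambda$ and assume $\lambda\ge2$. By Theorem~\ref{thm:ada}(i) with $\Lambda=2L$ and Markov's inequality, $n$ expectations confine $\R(Y)$ to an interval with rational endpoints and length $O(\lambda\varepsilon)$, except with probability $10^{-4}$. Continue with $O(\log\lambda)$ bisection steps, each decided by the majority of $O(\log\lambda)$ independent runs of the given scheme. This locates $\R(Y)$ up to $3\varepsilon$, except with a further probability $10^{-4}$.

The total cost is $O(n\log^2\lambda)$, and the failure probability is below $1/2000$. Theorem~\ref{thm:ada}(iii) now gives $\lambda=O(\log^5\lambda)$ with absolute constants, so $\lambda$ is bounded.
\end{proof}

Comparing the estimate of Theorem~\ref{thm:ada}(i) with $b$ attains this order. For $L>0$, an $\varepsilon$-optimal allocation between the two assets thus has randomized cost of exact order $\varepsilon^{-2/5}$, against $O(\log(1/\varepsilon))$ for the Average Value-at-Risk.

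\section{Summary}

For losses in $[0,1]$ and a bounded spectrum with $L>0$, the error of a scheme built on convex infimum representations can be lowered to the order $L^2n^{-5/2}$, and no further. Adaptive expectations attain this bound, and one random infimum attains the same power of $n$. Deterministic schemes, and single formulas which are convex in the loss, stop at $n^{-2}$.

The model counts exact answers and ignores sampling noise and arithmetic work. The numerical constants have not been optimized. For general spectra with $L=0$ the adaptive errors are shown to be $o(n^{-2})$ and $o(n^{-5/2})$, and their exact orders are not determined here.

\appendix
\section*{Appendix}

The adaptive lower bounds use many disjoint intervals on which $G$ is nearly quadratic. Such intervals exist without any smoothness assumption on $\sigma$.

\begin{lem}\label{lem:intervals}
Let $L>0$, $\eta=1/320$, $N\ge N_0(\sigma)$ and $\tau:=L^2/(16N^2)$. There are points $u_1<\dots<u_N$ and radii $r_i>0$ such that the intervals $[u_i-r_i,u_i+r_i]$ are disjoint subsets of $(0,1)$, and such that the functions
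\[
\gamma_i(s):=\frac{G(u_i+r_is)-G(u_i)-\sigma(u_i)r_is}{\tau}\qquad(|s|\le1)
\]
satisfy $\gamma_i\ge0=\gamma_i(0)$, with $\gamma_i(s)-s^2/2$ being $\eta$-Lipschitz.
\end{lem}

\begin{proof}
By the theorems of Lusin and Egorov there is a compact set $D\subset(0,1)$ with $\int_D\sqrt{\sigma'}\ge0.9\,L$ on which $\sigma'$ exists, is positive and is continuous, and on which $(\sigma(u+h)-\sigma(u))/h\to\sigma'(u)$ uniformly as $h\to0$. For $u\in D$ put $r(u):=\sqrt{\tau/\sigma'(u)}$, which tends to $0$ uniformly as $N\to\infty$. For large $N$ and all $u\in D$ we therefore have $[u-r(u),u+r(u)]\subset(0,1)$ and
\begin{equation}\label{eq:quad}
\bigl|r(u)\bigl(\sigma(u+r(u)s)-\sigma(u)\bigr)-\tau s\bigr|\le\eta\tau\qquad(|s|\le1).
\end{equation}
By uniform continuity we may also assume that $r(u')\le1.2\,r(u)$ whenever $u,u'\in D$ and $|u-u'|\le3\max_Dr$.

Put $u_1:=\min D$, $r_i:=r(u_i)$ and $u_{i+1}:=\min\{u\in D\colon u\ge u_i+3r_i\}$, as long as this set is non-empty. If two consecutive intervals met, then $3r_i\le u_{i+1}-u_i\le r_i+r_{i+1}\le2.2\,r_i$, which is impossible. So the intervals are disjoint.

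The sets $D\cap[u_i,u_i+3r_i)$ cover $D$, and each contributes at most $3.6\sqrt\tau$ to $\int_D\sqrt{\sigma'}$. There are thus at least $0.9\,L/(3.6\sqrt\tau)=N$ of them, and we keep the first $N$. Convexity of $G$ gives $\gamma_i\ge0$, and \eqref{eq:quad} states that $|\gamma_i'(s)-s|\le\eta$ almost everywhere.
\end{proof}

\end{document}
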